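# The Value of Buffer Selection in Deterministic Lipschitz Environments: A Perspective from Controllability

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised data generation (UDG) prepares $K$ buffers of $N$ transitions before the task is known. Once the reward arrives, one buffer is selected, relabeled and passed to an offline learner. We ask how much the freedom to select is worth. We study deterministic Lipschitz dynamics with $d$-dimensional states, $m$-dimensional actions and discount $\gamma=e^{-\lambda}$, and take the worst case over Lipschitz rewards. The buffers may be designed with knowledge of the dynamics.

Suppose first that the initial state is fixed. In every environment where actions have a nondegenerate effect on the next state, the minimal regret of the best of $K$ policies is $\Theta\big(\sqrt{\log K}\,e^{-\sqrt{2\lambda\log K/m}}\big)$. For feedback-linearizable environments, including stable controllable linear systems, we determine the regret for all $K$ and $N$, up to powers of $\log K$. The trade-off is governed by the controllability indices. If the initial state instead has a bounded density, then even $\exp(N^{d/(d+m)})$ buffers improve on a single buffer by only a constant factor.

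## 1 Introduction

Offline reinforcement learning (RL) often relies on data collected before the task is specified. He et al. (2025) propose UDG for this setting. It trains $K$ diverse policies, stores the experience of each in its own buffer, and later trains on the one buffer that best suits the reward. They motivate the method by a minimal worst-case regret objective, in which $K$ occupancy measures should cover all others in Wasserstein distance.

Their analysis assumes sufficient data and gives no rate in $K$. This leaves a basic question about the framework: **how much data is the choice among $K$ buffers worth?** The covering objective does not answer it. We show that its value decays at best like a power of $1/\log K$, while the regret can decay much faster.

We study the regret directly. Let $R(K,N)$ be the smallest worst-case regret over all designs of the buffers, all selection rules and all learners that see the reward only on the selected buffer. For deterministic Lipschitz dynamics and Lipschitz rewards, we obtain three results.

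First, we determine $R(K,0)$, the regret of selecting among $K$ policies, up to constants. The result holds in each environment with a fixed start and a mild responsiveness condition. The state dimension and the Lipschitz constant affect only the multiplicative constants.

Second, under the same conditions we prove a lower bound on $R(K,N)$ in terms of how quickly random actions spread the state. For feedback-linearizable environments we match it up to powers of $\log K$, uniformly in $N$. Two linear systems of the same dimensions can have different rates.

Third, we show that the fixed start matters. When the initial state has a bounded density, selection gains only a constant factor for all $K\le\exp(N^{d/(d+m)})$.

## 2 Related work

**Unsupervised RL.** UDG combines Wasserstein skill discovery (He et al. 2022) with MOPO (Yu et al. 2020). Eysenbach, Salakhutdinov, and Levine (2022) and Yang et al. (2024) study which vertices of a finite occupancy polytope are found by diversity objectives. Mutti, Del Col, and Restelli (2022) compress a policy space by covering it in Rényi divergence. Preiss and Sukhatme (2021) ask how many controllers a continuous task family needs, and obtain matching bounds for scalar linear-quadratic problems. Our case $N=0$ is a question of this kind. We know of no earlier result on the trade-off between $K$ and $N$.

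**Covering trajectories.** Entropy of order $\log^2(1/\epsilon)$ is classical for geometrically decaying coordinates (Kolmogorov and Tikhomirov 1959). The closest rate we know is due to Buşoniu, Páll, and Munos (2018). They plan for a given reward with error $\exp(-c\sqrt{\log n})$ at budget $n$, when the discount times the Lipschitz constant is below one. Our cover avoids that condition through recursive quantization, a standard device in data-rate-limited control (Nair et al. 2007). Deshpande and How (2026) bound the size of trajectory covers for flat systems on finite horizons. Our lower bounds concern regret, so they also apply to schemes that cover nothing and to randomized policies.

**Offline RL in Lipschitz environments.** Fonteneau et al. (2010) concatenate observed transitions and penalize the gaps between them. We use a discounted form of their learner. Our contribution is the design of the buffers and the proof that no other scheme does substantially better.

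## 3 Preliminaries

The state space $\mathcal S\subset\mathbb R^d$ is compact and the action space is $\mathcal A=[0,1]^m$, with $d,m\ge1$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $D=d+m$. Distances use the maximum norm. Throughout, the transition map $T:\mathcal X\to\mathcal S$ is deterministic and $L$-Lipschitz, with $L\ge1$. The initial state $s_0$ is fixed, except in Section 4.3. The discount is $\gamma=e^{-\lambda}\in(0,1)$.

A trajectory is a sequence $x_t=(s_t,a_t)$ with $s_{t+1}=T(x_t)$. A pair is *reachable* if it lies on a trajectory. Policies may be randomized and history dependent. A task is a $1$-Lipschitz reward $r:\mathcal X\to\mathbb R$. We write $\eta_r(\pi)=\mathbb E_\pi\sum_t\gamma^tr(x_t)$ and $\eta_r^*=\sup_\pi\eta_r(\pi)$. For a fixed start, compactness gives an optimal trajectory.

**Definition 3.1.** A *$(K,N)$-scheme* consists of buffers $\mathcal D_1,\dots,\mathcal D_K$ and a learner. Each buffer holds at most $N$ reachable pairs together with their next states. The learner maps an index $k$ and the values of $r$ on $\mathcal D_k$ to a policy $\pi_{k,r}$. The minimal worst-case regret is

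$$R(K,N)=\inf_{\text{schemes}}\ \sup_r\ \min_{k\le K}\big(\eta_r^*-\eta_r(\pi_{k,r})\big).$$

A scheme may depend on $T$, and the minimum over $k$ describes an ideal selection rule. Lower bounds on $R$ therefore hold for every selection rule, even if the learner knows the dynamics. When $N=0$, a scheme is a list of $K$ policies.

Constants $c,C>0$ may depend on the environment and on $\gamma$, but never on $K$ or $N$. We write $\asymp$ for equality up to such constants.

## 4 The minimal worst-case regret of selection

### 4.1 The connection between the number of policies and regret

If actions never change the state, constant actions are optimal and $R(K,0)\le CK^{-1/m}$. The following assumption excludes such degeneracy.

**Assumption 4.1 (responsiveness).** There is $\beta>0$ such that, for all $s$, $z$ and $\delta>0$,

$$\operatorname{vol}\{a\in\mathcal A:\|T(s,a)-z\|\le\delta\}\le C\delta^\beta .$$

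**Theorem 4.2.** For a fixed start, under Assumption 4.1 and for all $K\ge3$,

$$R(K,0)\asymp\sqrt{\log K}\,\exp\Big(-\sqrt{2\lambda\log K/m}\Big).$$

The upper bound does not need Assumption 4.1.

Appendix A contains the proof. For the upper bound, we describe a trajectory at time $t$ to precision $\gamma^{H-t}$. Given the previous step, the state takes only a bounded number of bits, so the actions account for the leading term. For the lower bound, we reward closeness to a random trajectory and show that a good policy must follow its points in order.

**Interpretation.** Regret $\epsilon$ is attained with, and requires,

$$\log K=(1+o(1))\frac{m}{2\lambda}\log^2\frac1\epsilon .$$

The covering objective of He et al. is far more pessimistic when it ranges over all policies. By the Varshamov–Gilbert bound, an action grid of spacing $1/q$ carries $e^{cq^m}$ distributions at pairwise Wasserstein distance at least $c/q$. Each is the action marginal of an occupancy measure. Hence $K$ occupancy measures have covering radius at least $c(\log K)^{-1/m}$.

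Wasserstein diversity does attain the optimal rate when applied greedily to deterministic trajectories. Lemma A.1 splits their occupancy measures into $K$ classes of diameter $O(R(K,0))$. Farthest-point selection has covering radius at most this diameter (Gonzalez 1985).

### 4.2 The trade-off between the number and size of buffers

Once the learner receives data, finer properties of the dynamics matter.

**Definition 4.3.** Numbers $m=d_1\le\dots\le d_J$ form a *spread profile* if the following holds for each $j\le J$. From any starting state, under independent uniform actions, the $j$-th pair $x_{j-1}$ lies in any given ball of radius $\delta$ with probability at most $C\delta^{d_j}$.

For a spread profile and real $N\ge1$, define

$$\Psi_N(v)=\max_{j\le J}\frac{(d_jv-\log N)_+}{j},\qquad F_N(u)=\frac1\lambda\int_0^u\Psi_N(v)\,dv .$$

Our rate is

$$\varepsilon_{K,N}=e^{-u},\qquad\text{where }F_N(u)=\log K. \tag{1}$$

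**Definition 4.4.** Let $\kappa_1\ge\dots\ge\kappa_m\ge1$ be integers with sum $D$. The environment is *feedback linearizable* with these indices if there is a bi-Lipschitz embedding

$$\Phi=(\Phi_{i,l})_{i\le m,\ 0\le l<\kappa_i}:\mathcal X\to\mathbb R^D$$

such that, for $l<\kappa_i-1$, the coordinate $\Phi_{i,l}$ depends only on the state and $\Phi_{i,l}(T(x))=\Phi_{i,l+1}(x)$.

In these coordinates the system consists of $m$ shift registers. Brunovský (1970) showed that every controllable linear system $T(s,a)=As+Ba$ has such a linear $\Phi$. The numbers $\kappa_i-1$ are its controllability indices. If $A$ has spectral radius below one, a compact invariant state space exists.

**Theorem 4.5.** Let the start be fixed, $K\ge3$ and $N\ge1$.

**(a)** Under Assumption 4.1, every spread profile gives

$$R(K,N)\ge c(\log K)^{-C}\varepsilon_{K,N}.$$

**(b)** A feedback-linearizable environment satisfies Assumption 4.1 and has the spread profile $d_j=\sum_i\min(j,\kappa_i)$, $j\le\kappa_1$. For this profile,

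$$c(\log K)^{-C}\varepsilon_{K,N}\le R(K,N)\le C(\log K)^{C}\varepsilon_{K,N}.$$

**(c)** Every environment of Section 3 satisfies

$$R(K,N)\le C\log K\cdot N^{-1/D}\exp\Big(-\sqrt{2\lambda\log K/m}\Big).$$

The proof is in Appendix B. The lower bound hides a waypoint every $j$ steps. Locating it to precision $e^{-v}$ takes $d_jv$ nats. The labels supply about $\log N$ of them, and the buffer index must supply the rest. For the upper bound in (b), the index specifies the leading digits of the longest registers first. A digit in register $i$ is specified once, but it occupies $\kappa_i$ coordinates that the buffer would otherwise have to cover.

**Interpretation.** In (b), suppose $\log N\ge C\sqrt{\log K}$ with $C$ large. Then $u\le\log N/(D-1)$, so only $j=\kappa_1$ contributes to (1), and

$$\varepsilon_{K,N}=N^{-1/D}\exp\Big(-\sqrt{2\lambda\kappa_1\log K/D}\Big).$$

Up to powers of $\log K$, **selecting among $K$ buffers is then worth multiplying the data by $\exp\sqrt{2\lambda\kappa_1D\log K}$.** This factor grows more slowly than any power of $K$. A single buffer of size $KN$, placed on a grid, has regret at most $C(KN)^{-1/D}$ by Lemma 4.7 below. Thus optimal pooling beats optimal selection for large $K$.

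Parts (a) and (c) also settle environments that need not be linearizable. Suppose Assumption 4.1 holds, $m$ divides $d$, and the state after $d/m$ uniform actions has a density bounded uniformly over starting states. Then we may take $J=D/m$ and $d_J=D$, and (c) is sharp up to powers of $\log K$.

### 4.3 Random initial states

The gains above arise because a task needs data near only one trajectory. With a diffuse start, it needs a good action at every initial state.

**Theorem 4.6.** Let $s_0$ have a bounded density on $\mathcal S\subset\mathbb R^d$. For all $N\ge1$ and $1\le K\le\exp(N^{d/D})$,

$$R(K,N)\asymp N^{-1/D}.$$

The proof is in Appendix C.

### 4.4 Implementation

Our upper bounds use one of two pessimistic learners. The first knows $T$ and plans for the reward

$$\underline r(x)=\max_{z\in\mathcal D}\big(r(z)-\|x-z\|\big).$$

The second uses only the buffer and a constant $\Lambda$. It requires that any two state sequences driven by the same actions satisfy

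$$\sum_t\gamma^t\|s_t-s_t'\|\le\Lambda\|s_0-s_0'\|. \tag{2}$$

This holds if $\gamma L<1$, and for every stable linear system. Following Fonteneau et al. (2010), the learner chooses buffer entries $z_t=(\bar s_t,\bar a_t)$ to maximize

$$\sum_t\gamma^t\big(r(z_t)-\Lambda\|\bar s_t-T(z_{t-1})\|\big),\qquad T(z_{-1}):=s_0, \tag{3}$$

and plays $\bar a_0,\bar a_1,\dots$. This is a finite dynamic program.

**Lemma 4.7.** Let $(x_t^*)$ be an optimal trajectory and $\Delta=\sum_t\gamma^t\operatorname{dist}(x_t^*,\mathcal D)$. For the first learner, and under (2) for the second, the optimized value $V$ and the output $\pi$ satisfy

$$\eta_r(\pi)\ge V\ge\eta_r^*-C\Delta .$$

It therefore suffices to build the buffers as in Appendix B, compute $V$ on each relabeled buffer, and select the largest. When $N\le C\sqrt{\log K}$, we instead select the best of the $K$ policies from Theorem 4.2.

## 5 Examples

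Take $d=4$ and $m=2$, and let the state record recent actions. The following rates hold up to powers of $\log K$.

If the state holds the last two values of each action coordinate, then $\kappa=(3,3)$ and

$$\varepsilon_{K,N}=N^{-1/6}\exp\big(-\sqrt{\lambda\log K}\big).$$

If it holds three values of one coordinate and one of the other, then $\kappa=(4,2)$ and the profile is $(2,4,5,6)$. Evaluating (1) gives

$$\varepsilon_{K,N}=\begin{cases}N^{-1/6}\exp\Big(-\sqrt{\tfrac43\lambda\log K}\Big),&\lambda\log K\le\tfrac1{12}\log^2N,\\[6pt] N^{-1/4}\exp\Big(-\sqrt{\lambda\log K-\tfrac1{48}\log^2N}\Big),&\text{otherwise.}\end{cases}$$

The two systems have the same rate when $N=0$, and the same rate in $N$ when $K$ is fixed. They differ only when selection and offline learning are combined. The second system changes regime when the index starts to describe the short register as well as the long one.

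## 6 Discussion

### 6.1 Limitations

The dynamics are deterministic and the labels are noiseless. The buffers are designed with knowledge of $T$, and $N$ counts stored transitions rather than the interaction needed to reach them. Constants are not uniform as $\gamma\to1$. For nonlinear environments outside the two classes of Section 4.2, parts (a) and (c) may leave a gap.

The results concern optimal schemes. They do not contradict the experiments of He et al., where MOPO performs better on a selected buffer than on all buffers mixed.

### 6.2 Conclusion

For a fixed start and responsive dynamics, the rate of selection among policies depends only on the action dimension and the discount. In feedback-linearizable environments, adding offline data makes it depend on the controllability indices through (1). For a start with bounded density, more than $\exp(N^{d/D})$ buffers are needed to change the rate at all.

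## Appendix A: Proof of Theorem 4.2

A *grid cube* is a half-open cube of the standard grid with the stated side. Put $h=\sqrt{2\log K/(m\lambda)}$, so that $K=e^{m\lambda h^2/2}$. The claimed rate is $h\gamma^h$.

### A.1 Upper bound

**Lemma A.1.** There are an integer $H\ge0$ with $h-C\le H\le h$ and a partition of the trajectories into at most $K$ classes with the following property. For each class and each $t<H$, all the pairs $x_t$ lie in one cube of side $\gamma^{H-t}$.

*Proof.* Classify a trajectory by the grid cubes of side $\gamma^{H-t}$ containing $x_t$, for $t<H$. The state $s_0$ is fixed. Given the cube at time $t-1$, the state $s_t$ lies in a set of diameter at most $L\gamma^{H-t}$. This set meets at most $(L+2)^d$ state cubes. There are at most $(2\gamma^{t-H})^m$ action cubes. The number of classes is therefore at most

$$\prod_{t<H}C\gamma^{-m(H-t)}\le\exp\big(m\lambda(H+C_1)^2/2\big)$$

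for a constant $C_1$. Take $H=\max(0,\lfloor h-C_1\rfloor)$. If $H=0$, there is only one class. ∎

Choose one trajectory from each class and play its actions. The representative of an optimal trajectory has regret at most

$$H\gamma^H+\frac{\operatorname{diam}(\mathcal X)\,\gamma^H}{1-\gamma}\le Ch\gamma^h .$$

### A.2 A random trajectory

Let $X=(x_t)$ be generated by independent uniform actions. Let $G_M$ be the event that $s_0,\dots,s_M$ are pairwise more than $\delta_M=c_0M^{-2/\beta}$ apart.

For $\tau<t$, condition on the actions before $a_{t-1}$. Assumption 4.1 gives $\mathbb P(\|s_t-s_\tau\|\le\delta_M)\le C\delta_M^\beta$. By a union bound, we can fix $c_0$ so that $\mathbb P(G_M)\ge1/2$ for all $M\ge1$.

**Lemma A.2.** Let $E(X,Y)$ be a measurable relation between trajectories, with $\mathbb P_X(E(X,Y))\le p$ for every fixed $Y$. Fix a list of $\ell$ policies with $\ell p<1/4$. Then for some $X\in G_M$, every policy in the list produces a trajectory $Y$ satisfying $E(X,Y)$ with probability below $1/2$.

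*Proof.* By Fubini's theorem and Markov's inequality, a fixed policy reaches probability $1/2$ on a set of $X$ of measure at most $2p$. The union of these sets has measure below $1/2$. ∎

### A.3 Lower bound

Since $R$ is nonincreasing in $K$, it suffices to treat large $K$. Set

$$M=\lceil2h\rceil,\qquad H=\lfloor h-\sqrt h\rfloor,\qquad\epsilon=\frac{h\gamma^{h+1}}{32e}.$$

For $X\in G_M$, take the task $r(y)=-\min_{\tau\le M}\|y-x_\tau\|$. Following $X$ shows that $\eta_r^*\ge-C\gamma^M\ge-\epsilon$.

Suppose a policy has regret at most $\epsilon$. For its trajectory $Y=(y_t)$, put $b_t=-r(y_t)\ge0$. With probability at least $1/2$ we have $\sum_t\gamma^tb_t\le4\epsilon$. In that case, for $t<H$,

$$b_t\le4\epsilon\gamma^{-H}\le h\gamma^{\sqrt h}\le\delta_M/(L+1).$$

We claim that $b_t=\|y_t-x_t\|$ for $t<H$. By induction, the state of $y_t$ is within $Lb_{t-1}$ of $s_t$; at $t=0$ it equals $s_0$. If $x_\tau$ is nearest to $y_t$, it follows that $\|s_\tau-s_t\|\le\delta_M$. On $G_M$ this forces $\tau=t$.

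The actions $a_t^Y$ of $Y$ thus satisfy

$$E(X,Y):\qquad\sum_{t<H}\gamma^t\|a_t-a_t^Y\|\le4\epsilon .$$

For fixed $Y$, this confines $(a_t)_{t<H}$ to a weighted $\ell_1$ ball of radius $4m\epsilon$ in $\mathbb R^{mH}$. Its volume is

$$p=\frac{(8m\epsilon)^{mH}}{(mH)!}\gamma^{-mH(H-1)/2}\le\Big(\frac{8e\epsilon}{H}\Big)^{mH}e^{m\lambda H^2/2}.$$

For large $K$ we have $h\le2H$ and $(h-H)^2\le2H$. Then $8e\epsilon/H\le\gamma^{h+1}/2$, and

$$Kp\le2^{-mH}\exp\Big(m\lambda\big[(h-H)^2/2-H\big]\Big)\le2^{-mH}<\tfrac14 .$$

By Lemma A.2, any $K$ policies all have regret above $\epsilon$ on some task. ∎

## Appendix B: Proofs of Lemma 4.7 and Theorem 4.5

Let $u$ be as in (1), and put $v_*=\log N/d_J$. The function $\Psi_N$ is nondecreasing, and for $v\ge0$,

$$\frac{d_J}{J}(v-v_*)_+\le\Psi_N(v)\le d_J(v-v_*)_+ . \tag{4}$$

Consequently $u-v_*\asymp\sqrt{\log K}$, uniformly in $N$.

### B.1 Proof of Lemma 4.7

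For the first learner, use $r-2\operatorname{dist}(\cdot,\mathcal D)\le\underline r\le r$.

For the second, let $V_t(s)$ be the return of the actions $\bar a_t,\bar a_{t+1},\dots$ from state $s$. By (2), $V_t$ is $\Lambda$-Lipschitz. Hence

$$V_t(T(z_{t-1}))\ge r(z_t)+\gamma V_{t+1}(T(z_t))-\Lambda\|\bar s_t-T(z_{t-1})\|.$$

Iterating shows that the true return is at least (3).

Now let $z_t$ be a buffer entry nearest to $x_t^*$, at distance $b_t$, and put $b_{-1}=0$. Then $r(z_t)\ge r(x_t^*)-b_t$ and $\|\bar s_t-T(z_{t-1})\|\le b_t+Lb_{t-1}$. So the maximum of (3) is at least $\eta_r^*-(1+\Lambda+\Lambda L)\Delta$. ∎

### B.2 Proof of part (a)

It suffices to treat $K\ge K_0$, with $K_0$ independent of $N$. For smaller $K$ we then have $R(K,N)\ge R(K_0,N)\ge ce^{-v_*}\ge c\,\varepsilon_{K,N}$.

**Parameters.** Let $\alpha>2/\beta$ be a constant chosen at the end. Until then, $c$ and $C$ do not depend on $\alpha$, although $K_0$ may. Set

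$$H=\lfloor(u-v_*)/\lambda\rfloor,\quad M=2H,\quad\epsilon=e^{-u}H^{-\alpha},\quad\epsilon_t=\epsilon\gamma^{-t},\quad v_t=\log(1/\epsilon_t).$$

Then $H\asymp\sqrt{\log K}$ and

$$\alpha\log H\le v_H-v_*\le\alpha\log H+\lambda. \tag{5}$$

Put $b=\epsilon_H/(1-\gamma)$ and $w=\delta_M/(2L+2)$. By (5), $\epsilon_H\le H^{-\alpha}$. Thus $b\le w$ for large $K$.

Divide time into consecutive blocks, beginning at $0$. A block starting at $t$ has a length $j\le J$ that maximizes $(d_jv_t-\log N)/j$. Stop before the first block that would leave $\{0,\dots,H-1\}$. Let $\mathcal T$ be the set of last times of the blocks, and let $j(t)$ be the length of the block ending at $t$.

**The task.** Let $X$ be the random trajectory of Appendix A.2. For $t<M$, let $Q_t$ be the grid cube of side $w$ containing $x_t$. For $t\in\mathcal T$, let $P_t$ be the grid cube of side $\epsilon_t$ containing $x_t$. Define

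$$g(y)=\max_{t<M}\big(b-\operatorname{dist}(y,Q_t)\big)_+,\qquad f_t(y)=\big(\epsilon_t-\operatorname{dist}(y,P_t)\big)_+ ,$$

with $f_t=0$ for $t\notin\mathcal T$. The reward $r=(g+\max_tf_t)/2$ is $1$-Lipschitz. The functions $f_t$ are the waypoints, and $g$ removes any gain from visiting them out of order.

**A good policy visits every waypoint.** Let $X\in G_M$, and let $O_t$ be the closed ball of radius $2w$ about $x_t$, for $t<M$. These balls are disjoint, and $r$ vanishes outside their union. We have $2r\le b+f_t$ on $O_t$, and $2r\le b+\epsilon_H$ everywhere.

For a trajectory $Y$, put $S(Y)=\sum_t\gamma^t(2r(y_t)-b)$. Let $\tau$ be the first $t<M$ with $y_t\notin O_t$, and let $\tau=M$ if there is none.

If $\tau<M$, the state of $y_\tau$ is within $2Lw$ of $s_\tau$. The separation on $G_M$ then keeps $y_\tau$ out of every other ball, so $r(y_\tau)=0$. The terms with $t\ge\tau$ contribute at most $-\gamma^\tau b+\gamma^{\tau+1}b\le0$. If $\tau=M$, they contribute at most $\gamma^Mb$. In both cases,

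$$S(Y)\le\sum_{t\in\mathcal T}\gamma^tf_t(y_t)+\gamma^Mb,\qquad\text{while}\qquad S(X)\ge|\mathcal T|\epsilon-\frac{\gamma^Mb}{1-\gamma}.$$

Each summand is at most $\epsilon$, and $\gamma^Mb=\gamma^H\epsilon/(1-\gamma)$. For large $K$, a trajectory with $f_t(y_t)=0$ at some $t\in\mathcal T$ therefore has regret at least $\epsilon/4$. All trajectories have nonnegative regret. Hence a policy with regret at most $\epsilon/8$ satisfies, with probability at least $1/2$,

$$E(X,Y):\qquad\|x_t-y_t\|\le2\epsilon_t\quad\text{for all }t\in\mathcal T .$$

For fixed $Y$, apply Definition 4.3 conditionally at the start of each block. This gives

$$\mathbb P_X(E(X,Y))\le p:=\prod_{t\in\mathcal T}C\epsilon_t^{d_{j(t)}}.$$

**The learner has few possible outputs.** Fix a scheme. The sequence $(Q_t)_{t<M}$ takes at most $(C/w)^{DM}\le e^{CH\log H}$ values.

A point is at distance below $\epsilon_t$ from at most $3^D$ grid cubes of side $\epsilon_t$. So for all but $3^DN$ choices of $P_t$, the function $f_t$ vanishes on $\mathcal D_k$. Its restriction to $\mathcal D_k$ thus takes at most $3^DN+1$ values.

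As $X$ and $k$ vary, all outputs of the learner belong to a fixed list of size

$$\ell\le Ke^{CH\log H}(3^DN+1)^{|\mathcal T|}.$$

**Conclusion.** By (5), $v_t>v_*$ for $t\le H$. For a block with start $t$ and length $j$, the choice of $j$ therefore gives

$$d_jv_{t+j-1}-\log N\ge j\Psi_N(v_t)-C\ge F_N(v_t)-F_N(v_{t+j})-C .$$

The blocks cover at least the first $H-J$ times. Summing over them,

$$\log(\ell p)\le\log K+CH\log H-F_N(v_0)+F_N(v_{H-J}).$$

Since $v_0=u+\alpha\log H$, (4) gives $F_N(v_0)\ge\log K+c\alpha H\log H$. By (4) and (5), $F_N(v_{H-J})\le C(\alpha\log H+C)^2$. Hence

$$\log(\ell p)\le(C-c\alpha)H\log H+C(\alpha\log H+C)^2 .$$

Fix $\alpha$ large enough that the first coefficient is negative. Then $\ell p<1/4$ for large $K$, uniformly in $N$. Lemma A.2 gives a task on which every policy in the list has regret above $\epsilon/8=\varepsilon_{K,N}H^{-\alpha}/8$. ∎

### B.3 Proof of part (b)

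Applying one affine map to all coordinates, assume $\Phi(\mathcal X)\subset[0,1)^D$. Along a trajectory, put $\phi_i(t)=\Phi_{i,0}(x_t)$. Definition 4.4 gives $\Phi_{i,l}(x_t)=\phi_i(t+l)$.

**The spread profile.** For fixed $s$, only the coordinates $\omega=(\Phi_{i,\kappa_i-1}(s,a))_{i\le m}$ vary with $a$. The map $a\mapsto\omega$ is therefore bi-Lipschitz, uniformly in $s$. Under uniform actions, $(\omega(0),\dots,\omega(j-1))$ thus has a bounded density on $[0,1]^{mj}$.

Exactly $d_j=\sum_i\min(j,\kappa_i)$ of these coordinates appear in $\Phi(x_{j-1})$. Confining $x_{j-1}$ to a ball of radius $\delta$ confines each of them to an interval of length $C\delta$. This proves the profile.

Since $D>m$, we have $\kappa_1\ge2$. Then $\omega_1=\Phi_{1,\kappa_1-2}(T(s,a))$ is a Lipschitz function of the next state, so Assumption 4.1 holds with $\beta=1$. The lower bound now follows from (a).

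**Allocating digits.** Fix a real $n\ge1$, and let $u$ and $v_*=\log n/D$ correspond to $(K,n)$. For $v\ge v_*$, define

$$p_i(v)=\min\Big\{v,\ \frac1{\kappa_i}\Big(v\sum_{l\ge i}\kappa_l-\log n\Big)_+\Big\}.$$

These functions are $D$-Lipschitz and satisfy

$$\sum_i\kappa_i(v-p_i(v))=\log n,\qquad\sum_ip_i(v)\le\Psi_n(v). \tag{6}$$

At $v=v_*$ this holds because all $p_i$ vanish. For $v>v_*$, let $i$ be the largest index with $v\sum_{l\ge i}\kappa_l>\log n$. Then $p_l=v$ for $l<i$, $p_l=0$ for $l>i$, and $p_i$ equals the second term of the minimum. This gives the first identity. It also gives $\sum_lp_l=(d_{\kappa_i}v-\log n)/\kappa_i$, because $d_{\kappa_i}=(i-1)\kappa_i+\sum_{l\ge i}\kappa_l$.

**The classes.** Put $H=\lceil(u-v_*)/\lambda\rceil$ and $v_t=\max\{u-\lambda(t+1),v_*\}$. For each $i$ and $t$, divide $[0,1)$ into $\lfloor e^{p_i(v_t)}\rfloor$ equal intervals. Classify trajectories by the intervals containing the numbers $\phi_i(t)$. By (6) and monotonicity of $\Psi_n$, the number of classes is at most

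$$\exp\sum_t\Psi_n(v_t)\le\exp F_n(u)=K .$$

**The buffers.** Within one class, $\Phi(x_t)$ lies in a box whose side $(i,l)$ has length at most $2e^{-p_i(v_{t+l})}\le Ce^{-p_i(v_t)}$. By (6) and $p_i(v)\le v$, this box is covered by $Cn$ cubes of side $e^{-v_t}$. For all $t\ge H$ together, use one cover of $[0,1)^D$ by $Cn$ cubes of side $e^{-v_*}$.

For each of these cubes, store one reachable pair whose image lies in it, if there is one. The buffer of the class has at most $C(H+1)n$ entries. Every trajectory of the class satisfies

$$\sum_t\gamma^t\operatorname{dist}(x_t,\mathcal D)\le C\sum_t\gamma^te^{-v_t}\le C(H+1)e^{-u}.$$

Let $q=C_2\sqrt{\log K}$ with $C_2$ large. If $N\ge q$, take $n=N/q$. Lemma 4.7 gives

$$R(K,N)\le C\sqrt{\log K}\,\varepsilon_{K,N/q}.$$

If $N<q$, use Theorem 4.2. Since $d_j\le mj$, we have $\Psi_1(v)=mv$ and $\varepsilon_{K,1}=\gamma^h$. Hence $R(K,N)\le C\sqrt{\log K}\,\varepsilon_{K,1}$.

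Finally, let $1\le\theta\le N$. Since $d_j\ge m$, we have $\Psi_{N/\theta}(v)\le\Psi_N(v+m^{-1}\log\theta)$. Integrating gives

$$\varepsilon_{K,N/\theta}\le\theta^{1/m}\varepsilon_{K,N}.$$

Taking $\theta=\min(q,N)$ completes both cases. ∎

### B.4 Proof of part (c)

Take the classes and the integer $H$ of Lemma A.1. If $N\ge H+1$, put $q=\lfloor(N/(H+1))^{1/D}\rfloor$. For each class, take its $H$ cubes and one fixed cube containing $\mathcal X$. Divide each into $q^D$ equal subcubes, and store a reachable pair from every subcube that contains one.

The buffer has at most $N$ entries. Every trajectory of the class satisfies

$$\sum_t\gamma^t\operatorname{dist}(x_t,\mathcal D)\le\frac{(H+C)\gamma^H}{q}\le Ch^{1+1/D}\gamma^hN^{-1/D}.$$

Lemma 4.7 turns this into a regret bound. If $N\le H$, the upper bound of Theorem 4.2 gives the same estimate. It remains to note that $h^{1+1/D}\le C\log K$. ∎

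## Appendix C: Proof of Theorem 4.6

**Upper bound.** Cover $\mathcal X$ by at most $N$ cubes of side $CN^{-1/D}$. Store a reachable pair from each cube that contains one. Then $0\le r-\underline r\le CN^{-1/D}$ on all reachable pairs, so planning for $\underline r$ has regret at most $CN^{-1/D}$.

**Lower bound.** Let $q=\lceil\alpha N^{1/D}\rceil$ for a large constant $\alpha$, and put $\epsilon=1/(2q)$. Let $S_1,\dots,S_M$ be the state grid cubes of side $\epsilon$ that meet $\mathcal S$. Since $\mathcal S$ is bounded and has positive volume, $M\asymp q^d$.

Draw $\xi_1,\dots,\xi_M$ independently and uniformly from the $Q=q^m$ actions $\{1/q,\dots,1\}^m$. Define

$$r(x)=\max_i\big(\epsilon-\operatorname{dist}(x,S_i\times\{\xi_i\})\big)_+ .$$

Every state has an action with the maximal reward $\epsilon$, so $\eta_r^*=\epsilon/(1-\gamma)$.

For a grid action $a$, let $U_{i,a}$ be the open $\epsilon$-neighborhood of $S_i\times\{a\}$. These sets are disjoint for fixed $i$, and each point lies in at most $3^d$ of them. Let $\mu$ be the law of $x_0$ under a policy. The bounded density gives $\sum_a\mu(U_{i,a})\le C_3/M$. Put

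$$Z_i=\frac{M}{C_3}\,\mu(U_{i,\xi_i})\in[0,1].$$

The regret is at least the expected loss at time $0$. Regret at most $\epsilon/2$ therefore requires $\sum_iZ_i\ge M/(2C_3)$.

Fix a buffer $\mathcal D_k$, and let $\mu$ come from the learner's output. Let $W_i$ be the set of grid actions $a$ for which $U_{i,a}$ meets $\mathcal D_k$. If $|W_i|>Q/2$, enlarge $W_i$ to all $Q$ actions. Then $\sum_i|W_i|\le2\cdot3^dN$.

Let $I=\{i:\xi_i\in W_i\}$. The labels, and hence $\mu$, are determined by $I$ and $(\xi_i)_{i\in I}$. Conditionally on these, the remaining $\xi_i$ are independent, and each is uniform on at least $Q/2$ actions. So $Z_i$ has conditional mean at most $2/Q$ for $i\notin I$. Using $e^z\le1+2z$ on $[0,1]$,

$$\mathbb E\,e^{\sum_iZ_i}\le e^{4M/Q}\,\mathbb E\,e^{|I|}\le\exp\frac{4M+4\cdot3^dN}{Q}.$$

We have $1/Q\le\alpha^{-m}$ and $N/Q\le C\alpha^{-D}M$. For large $\alpha$, the exponent is thus at most $M/(4C_3)$. By Markov's inequality, buffer $k$ yields regret at most $\epsilon/2$ with probability at most $e^{-M/(4C_3)}$.

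Since $M\ge c\alpha^dN^{d/D}$, this probability is below $1/K$ for large $\alpha$. By a union bound, there is a task on which all $K$ buffers yield regret above $\epsilon/2\ge cN^{-1/D}$. ∎
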